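# Data Oblivious Sorting for Multicores: A Fixed Access Pattern, and a Tight Span Bound for Indivisible Records

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sorting algorithm is data oblivious if its memory accesses reveal nothing about the keys. Ramachandran and Shi gave a randomized oblivious sort in the CREW binary fork-join model with $O(n\log n)$ work, $O((n/B)\log_M n)$ cache-agnostic misses and $O(\log n\log\log n)$ span. It needs a tall cache of size $M=\Omega(\log^{1+\epsilon}n)$.

We obtain the same three bounds for every tall cache. Our algorithm uses only exclusive reads, its access pattern depends on $n$ alone, and it errs with probability at most $2^{-n^{1-\eta}}$ for any chosen constant $\eta\in(0,1)$.

We then prove that this span is optimal for race-free algorithms that treat payloads as indivisible. Every such oblivious sort with $n\,\mathrm{polylog}\,n$ work has span $\Omega(\log n\log\log n)$, even with randomization and constant error. We determine the optimal span in this class for every work bound from $n\log n$ to $n^2$. Finally, if test-and-set on single bits is allowed, our algorithm attains $O(\log n)$ span with the same work and sequential cache complexity.

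## 1 Introduction

A secure multicore processor can hide the contents of memory from its host, but the host still sees which addresses are touched. Data-oblivious algorithms close this channel, and sorting is the primitive from which many of them are built.

Ramachandran and Shi [RS21] began the study of such algorithms in the binary fork-join model. Here the costs are *work*, *span* (the longest path in the computation DAG), and *cache complexity* for a cache of size $M$ with blocks of size $B$. As they do, we call an algorithm *cache-agnostic* if it uses neither $M$ nor $B$.

Their main algorithm, Butterfly-Sort, matches the bounds of the insecure SPMS sort [CR17]. It first routes the input through bins of polylogarithmic size, and then runs SPMS. The bins must fit in cache, and their size limits the failure bound to $2^{-\mathrm{polylog}\,n}$. The algorithm also needs concurrent reads, and the exclusive-read variant in [RS21] loses a factor $\log n$ in span. Lastly, its span exceeds the trivial lower bound by a factor $\log\log n$. We address each of these points.

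### 1.1 Our Results

**Sorting.** Our first theorem strengthens the main theorem of [RS21].

**Theorem 1.1 (Sweep-Sort).** *Fix constants $\epsilon,\eta\in(0,1)$. There is a randomized, comparison-based, cache-agnostic EREW binary fork-join algorithm with the following properties on $n$ records.*

1. *Its computation DAG and all the addresses it accesses depend only on $n$.*
2. *On every input, it sorts with probability at least $1-2^{-n^{1-\eta}}$.*
3. *It always uses $O(n\log n)$ work and $O(\log n\log\log n)$ span. It incurs $O((n/B)\log_M n)$ cache misses whenever $n\ge M=\Omega(B^{1+\epsilon})$.*

| Algorithm | Memory | Span | Extra condition on $M$ | Access pattern | Error |
|---|---|---|---|---|---|
| Butterfly-Sort [RS21] | CREW | $O(\log n\log\log n)$ | $\Omega(\log^{1+\epsilon}n)$ | random | $n^{-\omega(1)}$ |
| EREW BB-Sort [RS21] | EREW | $O(\log^2 n\log\log n)$ | $\Omega(\log^{2+\epsilon}n)$ | random | $n^{-\omega(1)}$ |
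| **Theorem 1.1** | EREW | $O(\log n\log\log n)$ | none | fixed | $2^{-n^{1-\eta}}$ |
| **Theorem 4.2** | bitwise test-and-set | $O(\log n)$ | none | fixed, given the schedule | $2^{-n^{1-\eta}}$ |

*Table 1: Comparison with prior oblivious algorithms. Every row has $O(n\log n)$ work and, with a tall cache, $O((n/B)\log_M n)$ sequential cache complexity.*

Because the access pattern does not depend on the coins, a faulty random source can affect correctness but cannot make the pattern leak. The algorithm uses neither expanders nor SPMS. Our constants are large, however, and we make no claim of practicality.

**A matching lower bound.** Theorem 1.1 keeps the factor $\log\log n$ in the span. We show that no oblivious algorithm that simply moves its records can remove it without races. The terms in the next theorem are defined in Sections 1.2 and 1.3.

**Theorem 1.2.** *Let $\log n\le K\le n$. Consider a race-free binary fork-join algorithm that sorts $n$ records with indivisible payloads. Suppose that on every input*

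1. *with probability at least $2/3$, it is correct and has work at most $nK$ and span at most $T$; and*
2. *its access pattern is within statistical distance $1/3$ of a distribution $\mathsf{Sim}(n)$ that depends only on $n$.*

*Then $T=\Omega\big(\log n\cdot\log(2+\log n/\log K)\big)$.*

Within this class, Butterfly-Sort and Sweep-Sort therefore have the best span possible for their work.

**Variants with smaller span.** Theorem 4.1 matches Theorem 1.2 for every $K$. Theorem 4.2 shows that race-freedom is essential: test-and-set brings the span down to $O(\log n)$.

**Earlier work and techniques.** Chan et al. [CGLS18] gave a cache-agnostic oblivious sort with optimal cache complexity, but with slightly suboptimal work and polynomial span. Gu et al. [GWC+23] obtain optimal work and page transfers in the cache-aware setting. For insecure sorting, $O(\log n)$ span is known with test-and-set [BFGS20] or with concurrent writes [ACD+20].

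The closest ancestor of Sweep-Sort is the work of Leighton and Plaxton [LP98]. They discovered that a butterfly tournament ranks a random input approximately, and used this for sorting networks and randomized hypercube sorting. The plan of running a tournament, recursing on blocks, and merging in a sparse set of exceptions is theirs. We analyze the tournament with a potential function familiar from Arıkan's polar codes [Arı09]. We evaluate butterflies by the recursion of [FLPR99, RS21]. Our part is to carry out this plan within the EREW, span and cache budgets, and to add a repair step that gives the stated error.

The closest lower bound is that of Goodrich, Jacob and Sitchinava [GJS21]. They show that implementing the butterfly network without atomics takes span $\Omega(\log n\log\log n)$. Theorem 1.2 concerns the sorting problem itself, and assumes no particular network.

**Road-map.** The remainder of this section fixes the model. Section 2 proves Theorem 1.1, Section 3 proves Theorem 1.2, and Section 4 gives the variants. Appendix A implements the building blocks.

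### 1.2 Binary Fork-Join Model

Logarithms are binary. A word has $\Omega(\log n)$ bits and a record has $O(1)$ words. Word arithmetic, key comparison, conditional move and drawing a random word take constant time.

A thread has $O(1)$ registers. A fork starts two branches with copies of these registers, and the matching join waits for both branches. Forks and joins are properly nested.

An algorithm is *race-free*, or CREW, if two steps that are unordered in the DAG access the same cell only when both read it. It is EREW if such steps never access the same cell. Cache complexity is the number of misses of the one-processor, left-to-right execution on an ideal cache [FLPR99]. For race-free algorithms, this quantity and the span together bound the misses under work stealing [ABB00].

### 1.3 Data Oblivious Algorithms

The *access pattern* of an execution is its DAG together with the address and type of every memory access. Following [RS21], an algorithm is oblivious if, on every input, the pair (output, access pattern) is negligibly far in statistical distance from the pair (correct output, $\mathsf{Sim}(n)$). Parts 1 and 2 of Theorem 1.1 give this with distance $2^{-n^{1-\eta}}$.

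For the lower bound, each record carries a payload. Payloads are *indivisible* if they can only be copied whole between cells and registers. Computation on keys is unrestricted. This is the balls-and-bins convention [GO96, BN16], and the sorting algorithms of [RS21] obey it. We prove no lower bound for algorithms that encode their data, a technique recently applied to external-memory integer sorting [LLL26].

## 2 Sweep-Sort

We break ties by input position and pad the input with large keys. Thus keys are distinct, and all array and segment lengths are powers of two. We may take $\epsilon$ and $\eta$ rational.

For any constant $C$, the tall-cache assumption implies that either $M\ge CB^{1+\epsilon/2}$ or $M=O(1)$. In the second case the cache bound follows from the work bound, so we assume the first, with $C$ large. A size $N$ *fits* if $N\le\alpha M$, where $\alpha$ is a small constant. If $N$ does not fit, then $N\ge B^{1+\epsilon/2}$, and so

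$$N/B\ge N^{\epsilon/3}.\tag{1}$$

### 2.1 Passes and Sweeps

Both of our primitives cut an array into equal segments and treat the segments in parallel.

A *pass* applies one of the following to each segment: an entrywise computation, a cyclically shifted copy, a broadcast, a reduction, a prefix sum, or a matrix transposition.

A *sweep* applies a butterfly to each segment. For segments of length $2^u$ it has one layer for each $j\in\{0,\dots,u-1\}$, in ascending or descending order. Layer $j$ applies a constant-time, branch-free gate to each pair of positions that differ only in bit $j$. The gate may use $j$ and a one-word parameter of the segment. A *comparator* gate puts the smaller record in the lower position.

The next two lemmas are proved in Appendix A.

**Lemma 2.1.** *On $N=2^t$ records, a pass takes $O(N)$ work, $O(t)$ span and $O(1+N/B)$ misses. A sweep takes $O(Nt)$ work, $O(t\log t)$ span and, if $N$ does not fit, $O((N/B)\log_M N)$ misses. Both are EREW and cache-agnostic, with fixed access patterns.*

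**Lemma 2.2.** *Fix $\beta\in(0,1)$.*

*(i) For all large $t$ there is $u\in[\beta t/2,\beta t]$ such that sorting $2^t$ records reduces to $O(1)$ passes and $O(1)$ rounds. Each round sorts all aligned segments of length $2^u$.*

*(ii) If $m\le N^{1-\beta}$, then $m$ records can be sorted deterministically by $O(1)$ passes over arrays of length $O(N)$.*

### 2.2 Approximate Sorting: Near-Sort

An array is *$D$-sorted* if, for every $x$, the set of positions holding the $x$ smallest records differs from some prefix of the array in at most $D$ positions.

Let $\delta=\epsilon/500$. For $N=2^t$ with $\delta t\ge4$, put

$$h=2^{\lfloor\delta t\rfloor},\qquad k=h^{40},\qquad r=\log k,\qquad L=N/k.$$

Then $h\ge16$, $k^4\le N^{\epsilon/3}$ and $L\ge k^4$.

Let $\psi_0(z)=2z-z^2$ and $\psi_1(z)=z^2$. Both map $[0,1]$ to itself and are increasing and 2-Lipschitz. For an $r$-bit number $v=v_{r-1}\cdots v_0$, define

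$$f_v=\psi_{v_{r-1}}\circ\cdots\circ\psi_{v_0}.$$

Let $G=\{0,1/k^2,2/k^2,\dots,1\}$. Define $g_v:G\to G$ like $f_v$, but round down to $G$ after each map. The *score* of $v$ is the number of $z\in G$ with $g_v(z)\ge1/2$. Scores do not depend on the input.

> **Near-Sort$(A)$**
>
> **Input:** $N$ records, viewed as a $k\times L$ matrix in row-major order.
>
> 1. For each column $j$, draw an independent uniform $x_j\in\{0,\dots,k-1\}$. Move each entry $(i,j)$ to $(i\oplus x_j,\,j)$.
> 2. For each row $i$, draw an independent uniform $y_i\in\{0,\dots,L-1\}$. Move each entry $(i,j)$ to $(i,\,j\oplus y_i)$.
> 3. Apply an ascending sweep of comparators to every column.
> 4. Arrange the rows by decreasing score, breaking ties by index.

**Performance analysis.** Steps 1 and 2 are sweeps in which a layer swaps its pairs exactly when the corresponding bit of the random word is 1. Columns are made contiguous by transposition.

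In Step 4 we evaluate all the values $g_v(z)$ in parallel and rank the scores by comparing all pairs. This takes $O(k^4)$ work and $O(r)$ span. We then copy each row to its new place, which depends only on $t$. In total, Step 4 takes $O(N)$ work, $O(t)$ span and $O(k^4+N/B)$ misses. By (1), the last quantity is $O(N/B)$ when $N$ does not fit.

**Lemma 2.3.** *On every input, the output of Near-Sort is $(2N/h^3)$-sorted with probability at least $1-h^{-2}$.*

*Proof.* Fix $x$, let $p=x/N$, and call the $x$ smallest records *low*.

*A column is close to independent.* After Step 1, row $i$ holds a uniform entry of each column, independently across columns. Its fraction $p_i$ of low records therefore has mean $p$ and variance at most $1/(4L)$.

Condition on Step 1. After Step 2, the entries of a fixed column are independent, and the $i$th is low with probability $p_i$. Hence the pattern of low entries in this column is within statistical distance

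$$\sum_i\mathbb E|p_i-p|\le \frac{k}{2\sqrt L}\le\frac1k\tag{2}$$

of $k$ independent Bernoulli$(p)$ bits.

*Independent bits polarize.* The pattern of low outputs of Step 3 is a function of the pattern of low inputs. Suppose the latter consists of independent Bernoulli$(p)$ bits.

The two inputs of a comparator occupy corresponding positions in disjoint sub-butterflies. They are thus low independently, with a common probability $z$. The smaller output is then low with probability $\psi_0(z)$, and the larger with probability $\psi_1(z)$. By induction, output $v$ is low with probability $f_v(p)$.

Let $\phi(z)=\sqrt{z(1-z)}$. By Cauchy–Schwarz,

$$\phi(\psi_0(z))+\phi(\psi_1(z))=\phi(z)\left(\sqrt{(1-z)(2-z)}+\sqrt{z(1+z)}\right)\le\sqrt3\,\phi(z).$$

We have $\min(z,1-z)\le\phi(z)\le1/2$ and $(\sqrt3/2)^{40}<2^{-8}$. Therefore

$$\frac1k\sum_v\min\big(f_v(p),1-f_v(p)\big)\le\frac12\left(\frac{\sqrt3}2\right)^r\le\frac1{2h^8}.\tag{3}$$

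*The low rows form a prefix.* Let $z$ be $p$ rounded down to $G$. Each rounded map at most doubles the current error and adds $k^{-2}$, so $|g_v(z)-f_v(p)|<2/k$.

Since $g_v$ is nondecreasing, $g_v(z)\ge1/2$ holds exactly when the score of $v$ is at least $|G\cap[z,1]|$. After Step 4, the rows with $g_v(z)\ge1/2$ therefore form a prefix $P$ of the array.

Call a position *wrong* if it is in $P$ and not low, or outside $P$ and low. By (2) and the rounding bound, a position that comes from row $v$ is wrong with probability at most

$$\min\big(f_v(p),1-f_v(p)\big)+4/k+1/k.$$

By (3), the expected number of wrong positions is at most $N/h^8$. By Markov's inequality, their number exceeds $N/h^3$ with probability at most $h^{-5}$.

Take a union bound over the $h^3$ positive multiples $x$ of $N/h^3$. Rounding any other $x$ down to a multiple changes the low set by fewer than $N/h^3$ records. ∎

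### 2.3 Repairing Sparse Errors: Mend

> **Mend$(A,m)$**
>
> **Input:** $N$ records, some of them marked, and a power of two $m\le N^{1-\beta}$, for a constant $\beta>0$.
>
> 1. By a prefix sum, give each unmarked record a *target*: the number of unmarked records before it.
> 2. Run an ascending sweep. Each gate of layer $j$ swaps its records if needed, so that an unmarked record's position agrees with its target in bit $j$.
> 3. Sort the last $m$ records in decreasing order, by Lemma 2.2(ii).
> 4. Run a descending sweep of comparators.

**Lemma 2.4.** *Mend uses $O(1)$ passes and sweeps and always permutes its input. It sorts the input if at most $m$ records are marked and the unmarked records are in increasing order.*

*Proof.* Step 2 is the classical packing procedure on a butterfly [Lei92], and we check that it has no conflicts. Take two unmarked records with initial positions $i<i'$ and targets $d<d'$. If they request the same output of a gate in layer $j$, then $i'-i<2^{j+1}$ and $2^{j+1}$ divides $d'-d$. This contradicts $0<d'-d\le i'-i$. So all unmarked records reach their targets.

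Under the hypothesis, Step 3 leaves an increasing sequence of length $N-m$ followed by a decreasing sequence. Step 4 is Batcher's bitonic merger [Bat68], which sorts every such array. ∎

### 2.4 Rec-Sort

> **Rec-Sort$(A)$**
>
> **Input:** $N=2^t$ records.
>
> If $\delta t<4$, the size is bounded by a constant, and we use bitonic sort. Otherwise let $h=2^{\lfloor\delta t\rfloor}$ and $D=2N/h^3$.
>
> 1. Run Near-Sort$(A)$.
> 2. Cut $A$ into $h^2$ equal segments. Run Rec-Sort on all of them in parallel, with independent coins.
> 3. Mark the first $D$ and last $D$ records of each segment. Also mark every record of each segment that is not sorted.
> 4. Run Mend$(A,8N/h)$.

Step 3 takes $O(1)$ passes. Write $a=\lfloor\delta t\rfloor\ge4$. Since $a-3\ge a/4\ge\delta t/5$, we have $8N/h\le N^{1-\delta/5}$, as Mend requires. The output is always a permutation of the input.

**Failure analysis.** Suppose $S$ independent events each have probability at most $1/h$, where $h$ divides $S$. Then

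$$\Pr[\text{at least }4S/h\text{ occur}]\le\binom S{4S/h}h^{-4S/h}\le(e/4)^{4S/h}\le4^{-S/h}.\tag{4}$$

**Lemma 2.5.** *On every input, Rec-Sort fails with probability at most $2/h^2$.*

*Proof.* We use induction on $t$. The base case never fails.

The recursive calls have size $2^{t'}$ with $t'=t-2a$. Here $\delta t'\ge0.99a$, so $2\lfloor\delta t'\rfloor>1.98a-2\ge a+1$. By induction, each call fails with probability at most $1/h$. Given Step 1, the calls are independent. By (4), at least $4h$ of them fail with probability at most $4^{-h}\le h^{-2}$.

By Lemma 2.3, it now suffices to prove correctness when Step 1 produces a $D$-sorted array and fewer than $4h$ calls fail. In that case the number of marked records is at most

$$2Dh^2+4h\cdot N/h^2=8N/h.$$

Suppose an unmarked record $y$ precedes a smaller unmarked record $y'$. Both lie in sorted segments, so these segments $I$ and $I'$ are different, with $I$ first. Call a record low if it is at most $y'$.

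The segment $I$ contains more than $D$ records that are not low, namely $y$ and its successors in $I$. Likewise, $I'$ contains more than $D$ low records. The same counts held after Step 1, because Step 2 only permutes within segments. But every prefix of the array either contains $I$ or is disjoint from $I'$. This contradicts $D$-sortedness.

The unmarked records are therefore increasing, and Lemma 2.4 applies. ∎

**Performance analysis.** Apart from its recursive calls, a call of size $N=2^t$ takes $O(Nt)$ work and $O(t\log t)$ span. If $N$ does not fit, it also takes $O((N/B)\,t/\log M)$ misses. The calls at one depth partition the array, and $t'\le(1-\delta)t$. Each of the three costs thus decreases geometrically with depth.

It remains to count the misses of calls that fit. We use $O(1)$ scratch arrays of linear length, and a call on a segment uses only the corresponding part of each. Marks and targets are not carried into recursive calls, so records keep constant size. A call that fits, with all its descendants, loads its data and scratch space once. The maximal calls that fit run consecutively inside arrays of length at least $B$. Together they cost $O(1/B)$ misses per record.

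Hence Rec-Sort, applied to an array or to all its equal segments, obeys the bounds that Lemma 2.1 gives for one sweep.

### 2.5 From Rec-Sort to Sweep-Sort

The error of Rec-Sort is only polynomially small. We reduce it by running many small independent instances and repairing those that fail.

> **Sweep-Sort$(A)$**
>
> Let $N=2^t<2n$ be the padded length. If $t$ is below a suitable constant, use bitonic sort. Otherwise apply Lemma 2.2(i) with $\beta=\eta/2$, let $h=2^{\lfloor\delta u\rfloor}$, and carry out each round as follows.
>
> 1. Run Rec-Sort independently on the $S=N/2^u$ segments.
> 2. Tag each record with its segment number. Mark the records of unsorted segments.
> 3. Run Mend$(A,4N/h)$, ordering records by segment number and then by key. Drop the tags.

*Proof of Theorem 1.1.* Since $u\ge\eta t/4$, we have $h=N^{\Omega(1)}$, so the call to Mend is valid.

By Lemma 2.5, each segment fails with probability at most $1/h$. If fewer than $4S/h$ segments fail, Lemma 2.4 shows that the round sorts every segment. Moreover,

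$$S/h\ge N/2^{2u}\ge N^{1-\eta}.$$

By (4), some round fails with probability $O(4^{-N^{1-\eta}})$. For large $t$ this is at most $2^{-n^{1-\eta}}$, which proves part 2.

There are $O(1)$ rounds, each within the bounds for $O(1)$ sweeps. This proves part 3.

Every component is EREW. Keys and coins influence only stored values and conditional moves, never an address, a branch or a fork. This proves part 1. ∎

**Remark.** One can test the output in $O(1)$ passes and run bitonic sort if it is unsorted. The resulting algorithm is always correct. It departs from the fixed access pattern and the stated bounds with probability at most $2^{-n^{1-\eta}}$.

## 3 A Span Lower Bound for Indivisible Records

We now prove Theorem 1.2. We first fix one access pattern that realizes many permutations. We then examine it at a sequence of scales. At scale $k$, a typical payload must visit about $\log n/\log k$ subcomputations of size at most $k$, and descending into each one takes about $\log k$ steps. The main point is that these descents are disjoint across scales.

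Write $W=nK$, and let $n$ be large. We may assume $T\le\log^2n$.

**Fixing the access pattern.** As in counting arguments for oblivious RAM [GO96], we consider the $n!$ inputs whose keys are permutations of $\{1,\dots,n\}$.

An access pattern *serves* an input if it has work at most $W$ and span at most $T$, and occurs in a correct execution on that input. By the two hypotheses, a sample of $\mathsf{Sim}(n)$ serves any given input with probability at least $1/3$. Some pattern therefore serves at least $n!/3$ inputs. Fix such a pattern.

**Trails.** The *suppliers* of a step are:

- its immediate predecessors in the DAG;
- for each cell it reads, the last step that previously wrote that cell, or the cell itself if there is no such step.

The supplier of an output cell is defined in the same way. By race-freedom, suppliers are determined by the access pattern, and a supplying step precedes the supplied step in the DAG. Let $c\ge2$ be a constant such that each step has at most $c$ suppliers and handles at most $c$ payloads.

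In a correct execution, indivisibility lets us trace the payload in each output cell back to its input cell, through suppliers that handle it. We call this sequence of steps the *trail* of the output. Each trail lies on a path of the DAG, and each step lies on at most $c$ trails.

A trail has at most $T$ steps, so each output has at most $c^{T+1}$ possible sources. Hence $c^{(T+1)n}\ge n!/3$, which gives

$$T=\Omega(\log n).\tag{5}$$

**Tasks.** A *task* is the whole computation or one branch of a fork, including everything nested in it. Tasks form a tree. A path from the start of the DAG enters a task only through its first step, and meets the task in one contiguous piece.

A *$k$-task* is a maximal task with at most $k$ steps. The $k$-tasks are pairwise disjoint, and each lies in a $k'$-task for every $k'\ge k$.

**Lemma 3.1.** *For $k\le W$, there are at most $WT^2/k$ many $k$-tasks, and at most $WT^2/k$ steps lie in none of them.*

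*Proof.* Call a task large if it has more than $k$ steps. The task tree has at most $T$ levels, and tasks on one level are disjoint. So at most $WT/k$ tasks are large.

The steps of a task that are outside its children lie on one path. There are thus at most $T$ of them, and they include a fork and a join for each pair of children. So a task has at most $T$ children.

If the root is not large, it is the only $k$-task and the claim is immediate. Otherwise, every $k$-task is a child of a large task, and every uncovered step lies in a large task but outside its children. ∎

Let $k_0$ be the least power of two with $k_0\ge4cWT^2/n$, and let $k_j=k_{j-1}^4$. For large $n$ we have $c\le k_0\le K^6$. Put

$$J=\left\lfloor\log_4\frac{\log n}{6\log K}\right\rfloor.$$

If $J<1$, then $\log n/\log K=O(1)$ and (5) proves the theorem. So assume $J\ge1$, and note that $k_J\le n$.

A step is *bad* if either of the following holds.

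- It lies in no $k_0$-task.
- For some $1\le j\le J$, it lies in a $k_{j-1}$-task whose first step can be reached in fewer than $\log k_{j-1}$ edges from the first step of the enclosing $k_j$-task.

A trail is *clean* if it has no bad step.

**Lemma 3.2.** *In every correct execution with the fixed pattern, at least $\lceil n/2\rceil$ trails are clean.*

*Proof.* The DAG has out-degree at most two. So fewer than $k_{j-1}$ steps are at distance less than $\log k_{j-1}$ from a given step. Each of them begins at most one $k_{j-1}$-task. By Lemma 3.1, the number of bad steps is at most

$$\frac{WT^2}{k_0}+\sum_{j=1}^J\frac{WT^2}{k_j}\,k_{j-1}^2\le\frac{2WT^2}{k_0}\le\frac n{2c}.$$

These steps lie on at most $n/2$ trails. ∎

**Lemma 3.3.** *If a clean trail meets $m_j$ of the $k_j$-tasks for each $j$, then $\sum_{j=1}^Jm_j\log k_j\le4T$.*

*Proof.* Extend the trail to a path $P$ from the start of the DAG. Take $j\ge1$ and a $k_j$-task $\tau$ that the trail meets. Let $\tau'$ be the $k_{j-1}$-task containing the trail's first step in $\tau$.

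Charge to $(j,\tau)$ the part of $P$ from the first step of $\tau$ up to, but excluding, the first step of $\tau'$. Since the trail is clean, this part has at least $\log k_{j-1}=\frac14\log k_j$ steps.

We claim that the charged parts are disjoint. Parts with the same $j$ lie in disjoint tasks.

Now let $\sigma$ be any $k_{j-1}$-task that the trail meets. Either $\sigma$ is disjoint from $\tau$, or it lies in $\tau$ and $P$ enters it no earlier than it enters $\tau'$. In both cases, the part charged to $(j,\tau)$ avoids $\sigma$. Every part with a smaller index lies inside such a $\sigma$, so the claim holds.

The lemma follows because $P$ has at most $T$ steps. ∎

*Proof of Theorem 1.2.* By Lemma 3.3, each clean trail has an index $j\in\{1,\dots,J\}$ with

$$m_j\le\mu_j:=\left\lfloor \frac{4T}{J\log k_j}\right\rfloor.$$

Fix an output cell $o$ and an index $j$. We count the input cells at which such a trail could start, over all executions with our pattern.

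The trail is covered by $k_j$-tasks, and its last task is determined by $o$. The steps of a $k_j$-task have at most $ck_j\le k_j^2$ suppliers in total. Going backwards, there are thus at most $k_j^2$ choices for the preceding task or input cell. Including the empty trail, the number of possible starting cells is at most

$$\sum_{i=0}^{\mu_j}k_j^{2i}\le2\cdot2^{8T/J}.$$

Taking the union over $j$, the pattern determines for each output a set of at most $\lambda=2J\cdot2^{8T/J}$ input cells. Every clean trail of that output starts in this set.

By Lemma 3.2, a served input can be specified by choosing $\lceil n/2\rceil$ outputs, a source for each from its set, and a matching of the remaining cells. Therefore

$$n!/3\le2^n\,\lambda^{\lceil n/2\rceil}\,\lfloor n/2\rfloor!.$$

Since $n!/\lfloor n/2\rfloor!\ge(n/2)^{\lceil n/2\rceil}$, this gives $\lambda\ge n/24$. As $J\le\log\log n$, we conclude that

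$$T\ge\frac J8\log\frac n{48J}=\Omega\left(\log n\cdot\log\Big(2+\frac{\log n}{\log K}\Big)\right).\qquad∎$$

## 4 Variants with Smaller Span

Outside its sweeps, Sweep-Sort has total span $O(\log n)$. Both variants change only the implementation of a sweep.

### 4.1 Trading Work for Span

**Theorem 4.1.** *Fix $\eta\in(0,1)$. For $\log n\le K\le n$, there is an EREW binary fork-join sort for indivisible records with a fixed access pattern, error at most $2^{-n^{1-\eta}}$, work $O(nK)$ and span $O(\log n\cdot\log(2+\log n/\log K))$.*

We claim no cache bound for this variant.

*Proof.* For $K<\log^2n$, use Theorem 1.1. Otherwise let $s=\lfloor\frac12\log K\rfloor$, and stop the sweep recursion of Appendix A.2 at segments of length $2^u$ with $u\le s$.

Each output of such a segment is computed from the inputs by a complete binary tree of gates. Make $2^u$ copies of the segment and evaluate the $2^u$ trees in parallel, each on its own copy. This takes $O(4^u)$ work and $O(u)$ span.

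A sweep with $t$ layers now takes $O(t\sqrt K)$ work per record and $O(t\log(2+t/s))$ span. Summing over the geometrically decreasing values of $t$ gives the stated span. The work is $O(n\sqrt K\log n)=O(nK)$. ∎

### 4.2 Logarithmic Span with Test-and-Set

We now assume sequentially consistent memory and an atomic test-and-set on any single bit of a word. Atomics are known to allow a butterfly to be evaluated in logarithmic span [GJS21]. We use futures, in the spirit of [BR97], so as to also preserve the cache-efficient sequential order.

**Theorem 4.2.** *With bitwise test-and-set, Sweep-Sort can be implemented with $O(n\log n)$ work and $O(\log n)$ span under every schedule. Its access pattern depends only on $n$ and the schedule. Its error and its one-processor cache complexity are as in Theorem 1.1.*

This algorithm has races, so we do not claim the parallel cache bound of [ABB00] for it.

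*Proof.* Unrolled, the sweep of Appendix A.2 on $2^u$ records consists of $u+2\kappa(u-1)=O(u)$ *stages* over two arrays, where $\kappa$ is the constant from Appendix A.1. Each stage is a layer of gates or a conversion from one array to the other.

An *operation* is one gate or the copy of one record. A copy owns its source and destination cells. A gate owns its two positions in both arrays. In each stage, every cell then has exactly one owner. It suffices to run the owners of each cell in stage order.

Replace each sequential composition in the recursion by forks, keeping the left-to-right order. This launches a thread for every operation. The depth of the launch satisfies $d(u)=d(\lceil u/2\rceil)+O(u)$, so it is $O(u)$.

Give each cell one flag bit per stage, and one extra. The flags occupy $O(1)$ words next to the cell. Initially only the first flag is set. An operation of stage $\ell$ proceeds as follows.

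1. It considers its cells in turn. If flag $\ell$ of the cell is set, it continues. Otherwise it saves its registers in a slot reserved for this cell and stage, and applies test-and-set to the flag. It continues if the flag was already set, and otherwise its thread ends.
2. It performs its gate or copy.
3. For each of its cells, in parallel, it applies test-and-set to flag $\ell+1$. If that flag was already set, it loads the saved registers and resumes the waiting operation.

A flag is touched only by two consecutive owners of the cell. So the later owner gets past the flag exactly once, and only after the earlier owner has performed its gate or copy. By induction on the stage, all operations are complete when the threads have joined.

Each operation costs $O(1)$ work. Stages increase along any chain of resumptions, so the span is $O(u)$. Summing geometrically over the recursion of Rec-Sort gives total span $O(\log n)$. The flags never depend on keys or coins.

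On one processor, the operations run in their original order. Each finds its flags set, and no slot is touched. The cache analysis is therefore unchanged. ∎

## Appendix A: Additional Building Blocks

### A.1 Passes

All passes other than transposition are standard computations on a balanced binary tree (see [RS21]). Parameters travel in registers, and the partial sums of a prefix sum are stored in in-order. This makes the passes EREW and gives the bounds of Lemma 2.1.

The usual recursive transposition assumes $M=\Omega(B^2)$. We weaken this assumption by moving through a constant number of intermediate layouts.

Consider a $2^a\times2^b$ matrix. For $\theta\in[0,1]$ and $0\le j\le a+b$, let

$$\rho_\theta(j)=\operatorname{median}\big(j-b,\ \lfloor\theta j\rfloor,\ a\big).$$

This function rises from $0$ to $a$ in increments of 0 or 1. It defines a layout in which, for every $j$, the lowest $j$ address bits are the lowest $\rho_\theta(j)$ row bits and the lowest $j-\rho_\theta(j)$ column bits. The layout is row-major for $\theta=0$ and column-major for $\theta=1$.

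Fix an even integer $\kappa\ge2/\epsilon$. We convert through $\theta=0,1/\kappa,\dots,1$, alternating between two arrays.

Let $\rho,\rho'$ describe consecutive layouts, so that $|\rho(j)-\rho'(j)|\le\epsilon j/2+1$. A *$j$-tile* is an aligned submatrix with $2^{\max(\rho(j),\rho'(j))}$ rows and $2^{j-\min(\rho(j),\rho'(j))}$ columns. It has between $2^j$ and $2^{(1+\epsilon/2)j+1}$ entries. In both layouts, it is a union of contiguous runs of length $2^j$.

The whole matrix is an $(a+b)$-tile, and a $0$-tile is one entry. A $j$-tile splits into at most four $(j-1)$-tiles. We recurse on these in parallel and copy the entries at the leaves.

Addresses can be maintained in constant time per tile, because the formula for $\rho_\theta$ locates any row or column bit in $O(1)$ arithmetic operations. An array of $N$ entries has at most $N/2^j$ many $j$-tiles. So the work is $O(N)$ and the span is $O(\log N)$.

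For the misses, take $j=\lceil\log B\rceil$. A $j$-tile has $O(B^{1+\epsilon/2})$ entries in runs of length at least $B$. It therefore fits in cache and costs $O(1/B)$ misses per entry. There are $O(N/B)$ tiles above this level, each costing $O(1)$ misses. If $a+b<j$, each matrix has fewer than $B$ entries, and processing the matrices in order is a scan.

### A.2 Sweeps

A segment of length two needs one gate. For $u\ge2$, view a segment of length $2^u$ as a matrix with rows of length $2^{\lceil u/2\rceil}$.

An ascending sweep recursively sweeps the rows, transposes, sweeps the new rows, and transposes back. A descending sweep transposes, sweeps the rows, transposes back, and sweeps the rows.

In either case, the cost for $u$ is the sum of the costs for $\lceil u/2\rceil$ and $\lfloor u/2\rfloor$, plus an overhead. The overhead is $O(1)$ work per record, $O(u)$ span, and $O(1/B)$ misses per record.

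Once $2^u$ fits, the entire remaining recursion costs $O(1/B)$ misses per record. This is because such segments are processed consecutively within an array of length at least $B$.

The recurrences solve to $O(u)$ work per record, $O(u\log u)$ span, and $O((1+u/\log M)/B)$ misses per record. This completes the proof of Lemma 2.1. ∎

### A.3 Proof of Lemma 2.2

We use Leighton's Columnsort theorem [Lei85]. Let $b$ divide $a$, with $a\ge2(b-1)^2$. Then the following procedure sorts an $a\times b$ matrix into column-major order.

1. Sort the columns.
2. Read the entries in column-major order and write them in row-major order. Sort the columns.
3. Undo the permutation of Step 2. Sort the columns.
4. For each two adjacent columns, sort the lower half of the first together with the upper half of the second.

*(i)* Store the matrix by columns. The permutations in Steps 2 and 3 are then transpositions.

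The two half-columns that Step 4 omits already hold the smallest and the largest records. So we may sort them together as one more segment, and return the smaller half to the front. Columnsort thus consists of $O(1)$ passes and four rounds of sorting segments of length $a$.

For $2^t$ records, take $b=2^{\lfloor(t-1)/3\rfloor}$ and $a=2^t/b$. Then $a\ge2b^2$ and $2t/3\le\log a\le2t/3+1$. Apply the reduction recursively to all segments at once, until the exponent first becomes at most $\beta t$. For large $t$ this takes $O(1)$ levels, and the final exponent is at least $\beta t/2$.

*(ii)* A segment $x_0,\dots,x_{\ell-1}$ can be sorted by $O(1)$ passes over $\ell^2$ cells. Broadcast $x_i$ along row $i$ of an $\ell\times\ell$ matrix, and compare this matrix entrywise with its transpose. The row sums give the ranks.

Next, broadcast the rank of $x_i$ along row $i$, and blank every entry of that row except the one whose column equals the rank. Transpose, and reduce each row to its single non-blank entry.

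If $m$ is bounded by a constant, apply this directly. Otherwise, part (i) reduces the problem to segments of length $\ell\le m^\beta$. The arrays then have length $m\ell\le N^{(1-\beta)(1+\beta)}\le N$. ∎
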